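# A Near-Quadratic Speedup of Sinkhorn's Worst-Start Convergence on Every Instance with Annealing and Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that temperature annealing and momentum together accelerate Sinkhorn's algorithm on every discrete entropic optimal transport problem with positive marginals. Fix a problem, and let $N$ be the number of Sinkhorn sweeps needed to reach error $\delta$ from the worst start whose error is at most $E_0$. We give a deterministic algorithm that reaches error $2\delta$ from any such start with $\widetilde O(\sqrt N)$ LogSumExp reductions, some at higher temperatures. The error may be the $L_1$ marginal violation or the dual gap. The hidden factor is polylogarithmic in $N$, $1/\delta$, $E_0/\delta$ and the inverse of the smallest marginal entry. The algorithm does not know $N$, stores $O(n)$ numbers, and is analyzed in exact arithmetic.

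The main ingredient is a sup-norm stability estimate for the annealing path of a proximal subproblem. As one consequence, for costs in $[0,1]$ and inverse temperature $\gamma\ge1$, every marginal entry can be matched to relative error $\delta$ with $\widetilde O(\sqrt{\gamma/\delta})$ reductions. The exponent $1/2$ on $N$ is optimal among methods that treat indistinguishable rows, and indistinguishable columns, alike.

## 1 INTRODUCTION

Optimal transport (OT) is a standard way to compare distributions in imaging, biology and machine learning. Large instances are usually regularized with entropy and solved by Sinkhorn's algorithm (Cuturi, 2013). That algorithm touches the cost matrix only through row and column LogSumExp reductions, which parallelize well and need little memory. Its weakness is the number of iterations it takes at low temperature.

Kemertas et al. (2025) address this weakness with MDOT, which lowers the temperature in stages and solves each stage by preconditioned nonlinear conjugate gradients (PNCG). They report gains over tuned Sinkhorn iteration on many problem sets. They leave open both the convergence theory of the inner solver and bounds on the quality of the warm starts.

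The underlying question is how much annealing and acceleration can gain over Sinkhorn *on the problem at hand*. For a symmetric linear iteration, Chebyshev polynomials replace $N$ steps by about $\sqrt N$. For Sinkhorn's nonlinear iteration, the published analogues that we know are local, or depend polynomially on the dimension or on the range of the dual variables. Such bounds can exceed Sinkhorn's own iteration count.

We prove the nonlinear analogue, assuming only that the marginals are positive. Our contributions are:

1. On every instance, Sinkhorn's worst-start iteration count $N$ for error $\delta$ can be replaced by $\widetilde O(\sqrt N)$ reductions for error $2\delta$ (Theorem 7).
2. A proximal step of length $T$ on the dual, taken after a Sinkhorn sweep, can be computed to high precision with $\widetilde O(\sqrt T)$ reductions at any temperature (Theorem 3). This rests on a square-root bound for its annealing warm starts (Lemma 5).
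3. We derive explicit global rates, including an accelerated linear rate from every start (Corollary 8).
4. The square root cannot be improved by symmetric methods, a class that contains Sinkhorn, MDOT-PNCG and our algorithm (Proposition 9).

Our inner solver uses Nesterov momentum. We prove no upper bound for PNCG itself and report no experiments.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 develops the method, and Section 5 gives explicit rates and the lower bound. All proofs are in the Appendix.

## 2 Background

**Notation and Definitions.** Let $n\ge2$ and let $r,c\in\mathbb R^n$ be positive probability vectors. Put $a=(r,c)$, so that $\sum_\nu a_\nu=2$. Vectors in $\mathbb R^{2n}$ have one coordinate per row and one per column. The letter $i$ denotes a row, $j$ a column, and $\nu$ either. Operations and inequalities on vectors are entrywise.

The marginals of a matrix $P$ are $b(P)=(P\mathbf 1,P^\top\mathbf 1)$. We write
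$$\langle x,y\rangle_a=\sum_\nu a_\nu x_\nu y_\nu,\qquad \|x\|_{p,a}=\Big(\sum_\nu a_\nu|x_\nu|^p\Big)^{1/p},\qquad \|x\|_{\infty,a}=\|x\|_\infty .$$
With $a_{\min}=\min_\nu a_\nu\le 1/n$, define
$$\Lambda=2+\log(n/a_{\min})>3 .$$
The notation $\widetilde O$ hides polylogarithmic factors in $1/a_{\min}$, the accuracy parameters and its own argument.

### 2.1 Optimal Transport

For $C\in[0,1]^{n\times n}$ and inverse temperature $\gamma>0$, the entropic OT dual is
$$g(z;\gamma)=\sum_{ij}P_{ij}(z;\gamma)-\langle a,z\rangle,\qquad P_{ij}(z;\gamma)=\exp(z_i+z_j-\gamma C_{ij}).$$
We omit $\gamma$ when it is the target value. Every positive matrix is a multiple of some $e^{-\gamma C}$, so this covers positive matrix scaling.

The gradient is $\nabla g(z)=b(P(z))-a$. A minimizer $z^*$ exists and is unique up to multiples of $(\mathbf 1,-\mathbf 1)$. We set $P^*=P(z^*)$ and
$$\operatorname{err}_p(z)=\|\nabla g(z)/a\|_{p,a},\qquad \operatorname{gap}(z)=g(z)-g(z^*)=D_{\rm KL}(P^*\,|\,P(z)).$$
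Thus $\operatorname{err}:=\operatorname{err}_1=\|\nabla g\|_1$ is the usual stopping criterion, and $\operatorname{err}_\infty$ is the largest relative error of a marginal entry.

A **reduction** takes a vector $v$ and a number $\gamma'\ge0$ and returns
$$\Big(\log\sum_j e^{v_j-\gamma'C_{ij}}\Big)_{i},$$
or the analogous vector with rows and columns exchanged. We count reductions, in exact real arithmetic.

### 2.2 Sinkhorn Iteration

A *half-step* adds $s_\nu=\log(a_\nu/b_\nu)$ to all row coordinates or to all column coordinates, where $b=b(P(z))$. A *sweep* $S$ is a row half-step followed by a column half-step. After a sweep, $P$ has total mass one.

Put $\rho=\gamma+\Lambda$. The next lemma collects elementary facts. Its last part follows Dvurechensky et al. (2018).

**Lemma 1.** *The following hold from every start $z$.*

1. *No half-step increases $\operatorname{err}$ or $\operatorname{gap}$.*
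2. *After the first sweep, every half-step $y\mapsto y+s$ satisfies $\|s\|_{1,a}\le\Lambda\operatorname{err}(y)$ and $\|s\|_{2,a}^2\le\Lambda\,(g(y)-g(y+s))$.*
3. *After the first sweep, every iterate $y$ satisfies $\operatorname{gap}(y)\le\rho\operatorname{err}(y)\le2\rho$, and each block of $y-z^*$ has oscillation (maximum minus minimum) at most $2\rho$. Moreover $\operatorname{err}(S^{1+t}z)\le2\rho/t$ for integers $t\ge1$.*

## 3 Related Work

Sinkhorn reaches $\operatorname{err}\le\delta$ in $O(1+D/\delta^2)$ sweeps from an initial gap $D$ (Altschuler et al., 2017), and in $O(\rho/\delta)$ sweeps for $\delta\le1$ (Dvurechensky et al., 2018). The accelerated methods of Dvurechensky et al. (2018), Guminov et al. (2021) and Lin et al. (2022) improve the dependence on accuracy at the price of powers of $n$. Overrelaxation (Thibault et al., 2021; Lehmann et al., 2022) and the momentum method of Chen & Xu (2026) have accelerated linear rates near the solution. The global $O(k^{-2})$ estimate of Chen & Xu assumes a bound on the number of restarts.

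The closest earlier work is the first-order scaling method of Allen-Zhu et al. (2017). In our normalization, it takes about $R+(R/\delta)^{2/3}$ iterations given a sup-norm bound $R$ on a solution. We borrow its idea of confining the momentum sequence to a box. The term linear in $R$ is the obstacle to an instance-wise speedup, since $N$ Sinkhorn sweeps can move a coordinate by order $N$. We remove this obstacle by annealing.

Jambulapati et al. (2019) solve unregularized OT to accuracy $\varepsilon$ in $\widetilde O(1/\varepsilon)$ iterations, and Jambulapati et al. (2022) extend that approach to regularized problems. These are worst-case bounds in terms of the cost range. Methods based on Laplacian solvers or dynamic graph data structures (Cohen et al., 2017; Chen et al., 2022) have better worst-case sequential running times, but work with individual matrix entries.

Annealing is studied by Schmitzer (2019), Chizat (2024), Kemertas et al. (2025) and Lipinski & Buze (2026). Schmitzer's stability bound for the dual solutions grows linearly with $n$. Lemma 5 depends on $n$ only through $\Lambda$, because it concerns a problem with softened marginal constraints, a form of unbalanced OT (Chizat et al., 2018).

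Several tools are classical:

- Regularizing to make gradients small is described by Nesterov (2012).
- Proposition 2(1) is an instance of complete accretivity (Bénilan & Crandall, 1991).
- The proof of Lemma 5 adapts the entropy method for gradients of heat kernels (see Benjamini et al., 2015).
- The momentum recursion is a projected form of Nesterov's method (Nesterov, 2004; Auslender & Teboulle, 2006).
- The lower bound uses the symmetry argument for anonymous networks (Angluin, 1980).

For the linear square-root speedup, see Sachdeva & Vishnoi (2014).

## 4 A Proximal Framework for Accelerating Sinkhorn

### 4.1 Many Sinkhorn Sweeps as One Proximal Step

For $T>0$, define
$$J_T(z)=\arg\min_x\Big\{g(x)+\frac1{2T}\|x-z\|_{2,a}^2\Big\}.$$

**Proposition 2.** *Let $y,z\in\mathbb R^{2n}$, $T>0$ and $p\in[1,\infty]$.*

1. $\operatorname{err}_p(J_T(z))\le\operatorname{err}_p(y)+\frac2T\|y-z\|_{p,a}$.
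2. $g(J_T(z))\le g(y)+\frac1{2T}\|y-z\|_{2,a}^2$.
3. *For $E\in\{\operatorname{err},\operatorname{gap}\}$ and every integer $k\ge1$,*
$$E(J_T(Sz))\le E(S^kz)+\frac{4\Lambda k}{T}\,E(z).$$

The first two statements compare the proximal point with an arbitrary point $y$. The third takes $y$ to be a Sinkhorn iterate. It says that one step of length $O(\Lambda k)$ matches $k$ sweeps from the same start, up to a fixed fraction of the initial error. It remains to compute this step with about $\sqrt T$ reductions.

### 4.2 An Annealing Method for the Proximal Step

Throughout Section 4.2, fix $T\ge\Lambda$ and a point $z$ with $P(z)\le1$ entrywise. The latter condition holds at $z=0$ and after any sweep. For $1\le\tau\le T/\Lambda$, put $\lambda=\tau/T$ and
$$Q_{ij}(x)=P_{ij}(z)^{1/\tau}e^{x_i+x_j},\qquad f_\tau(x)=\sum_{ij}Q_{ij}(x)-\langle a,x\rangle+\frac\lambda2\|x\|_{2,a}^2 .$$
Let $x^\tau$ be the unique minimizer of $f_\tau$. Then $J_T(z)=z+x^1$.

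Since $Q(x)=P(z/\tau+x;\gamma/\tau)$, the gradient
$$\nabla f_\tau(x)=b(Q(x))-a+\lambda ax$$
costs two reductions at inverse temperature $\gamma/\tau$.

> **Algorithm 1.** AnnealedProx$(z,T,\eta)$
>
> 1. $\tau\leftarrow$ the largest power of two that is at most $T/\Lambda$; $\ x\leftarrow0$
> 2. $R\leftarrow3\Lambda^{3/2}\sqrt{T/\tau}$
> 3. $x\leftarrow$ CappedMomentum$(f_\tau,x,R,\eta)$
> 4. If $\tau=1$, return $z+x$.
> 5. $\tau\leftarrow\tau/2$; $\ x\leftarrow2x$; go to L2.

L2 sets a radius that is guaranteed to contain $x^\tau$. L3 solves the stage inside that radius, using Algorithm 2 below. L5 halves the temperature and warm-starts by the usual $\varepsilon$-scaling rule.

**Theorem 3.** *Let $P(z)\le1$ entrywise, $T\ge\Lambda$ and $0<\eta\le\frac12$. Algorithm 1 returns $z'$ with $\|z'-J_T(z)\|_\infty\le\eta$ after*
$$O\Big(\Lambda^{3/2}\sqrt T\,\log\frac{T}{a_{\min}\eta}\Big)$$
*reductions. The values of $g$ and of every $\operatorname{err}_p$ at $z'$ exceed their values at $J_T(z)$ by at most $21\eta$.*

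This bound does not involve $\gamma$ or $C$.

#### 4.2.1 Warm-starting the Stages

The quadratic term keeps the marginals of each stage solution bounded.

**Lemma 4.** *For $1\le\tau\le T/\Lambda$, we have $-2/\lambda\le x^\tau\le1/\lambda$ and $b(Q(x^\tau))\le3a$.*

This locates $x^1$ only within distance $2T$ of the origin, which is too far for any speedup. The preceding stage locates it much more precisely.

**Lemma 5 (stability of the annealing path).** *If $\tau\ge1$ and $2\tau\le T/\Lambda$, then*
$$\|2x^{2\tau}-x^\tau\|_\infty\le2.1\,\Lambda^{3/2}\sqrt{T/\tau}.$$

The square root comes from diffusion. The derivative of the path is governed by a reversible random walk that is killed after about $T/\tau$ steps. The net current of such a walk, summed over all edges, is at most about $\sqrt{\Lambda T/\tau}$.

#### 4.2.2 Momentum with Capped Marginals

The curvature of $f_\tau$ in the norm $\|\cdot\|_{2,a}$ is bounded wherever $b(Q(x))=O(a)$. We enforce this with a one-sided sweep, as in the rounding procedure of Altschuler et al. (2017). The map $\operatorname{Cap}$ lowers each row coordinate by $\max\{0,\log(b_i/3a_i)\}$, where $b=b(Q(\cdot))$. It then recomputes the column marginals and does the same for the columns.

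> **Algorithm 2.** CappedMomentum$(f_\tau,x^\circ,R,\eta)$
>
> 1. $B\leftarrow\{w:\|w-x^\circ\|_\infty\le R,\ w\le1/\lambda\}$; $\ \theta\leftarrow1/(8R)$; $\ y,w\leftarrow x^\circ-R\mathbf 1$
> 2. Repeat $\lceil8R\log(64R^2/(\lambda a_{\min}\eta^2))\rceil$ times:
>    - $x\leftarrow(y+\theta w)/(1+\theta)$
>    - $w\leftarrow$ the vector $(1-\theta)w+\theta x-\frac\theta\lambda\nabla f_\tau(x)/a$, clipped to the box $B$
>    - $y\leftarrow\operatorname{Cap}\big((1-\theta)y+\theta w\big)$
> 3. Return $y$.

Each repetition uses four reductions.

**Lemma 6.** *Let $1\le\tau\le T/\Lambda$, $R\ge\lambda^{-1/2}$ and $0<\eta\le1$. If $\|x^\circ-x^\tau\|_\infty\le R$, then Algorithm 2 returns $y$ with $\|y-x^\tau\|_\infty\le\eta$.*

The cost is linear in the radius $R$. By Lemma 5, annealing makes this radius nearly as small as $\lambda^{-1/2}$, the scale that momentum requires in any case.

### 4.3 The Speedup on Every Instance

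Fix $E\in\{\operatorname{err},\operatorname{gap}\}$. For the given instance $(C,\gamma,r,c)$, define Sinkhorn's worst-start iteration count
$$N=N_E(\delta,E_0)=\min\big\{k\ge1:\ E(S^kz)\le\delta\ \text{ for every }z\text{ with }E(z)\le E_0\big\}.$$
It is finite by Lemma 1.

> **Algorithm 3.** Solve$(z,E_0,\delta)$
>
> For $k=1,2,4,\dots$, repeat the following $\lceil\log_4(4E_0/\delta)\rceil$ times:
>
> 1. $z'\leftarrow$ AnnealedProx$(Sz,\,16\Lambda k,\,\delta/100)$
> 2. If $E(z')\le E(z)$, set $z\leftarrow z'$.

For $E=\operatorname{gap}$, L2 only compares values of $g$. For $E=\operatorname{err}$, the algorithm can also test when to stop.

**Theorem 7.** *Let $C\in[0,1]^{n\times n}$ and $\gamma>0$, and let $r,c$ be positive probability vectors. Let $E\in\{\operatorname{err},\operatorname{gap}\}$ and $0<\delta\le\min\{1,E_0\}$. From any start with $E(z)\le E_0$, the iterate of Algorithm 3 satisfies $E\le2\delta$ after*
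$$O\Big(\sqrt N\cdot\Lambda^2\,\log\frac{N}{a_{\min}\delta}\,\log\frac{4E_0}{\delta}\Big)$$
*reductions, and at all later times. Apart from the reductions, the algorithm stores $O(n)$ numbers and performs $O(n)$ operations per reduction.*

Hence any bound on Sinkhorn's $\operatorname{err}$ or $\operatorname{gap}$ that holds uniformly over starts yields a square-root bound for Algorithm 3. A warm start, such as the one MDOT supplies to its projection step, enters through $E_0$.

Like a mixing time, $N$ is a worst case over starts. We do not claim to match an unusually lucky Sinkhorn trajectory. For a single start, our guarantee is Proposition 2(3) combined with Theorem 3.

## 5 EXPLICIT RATES AND OPTIMALITY

### 5.1 Global Rates

Let $\sigma<1$ be the second singular value of the matrix $\big(P^*_{ij}/\sqrt{r_ic_j}\big)$.

**Corollary 8.** *Let $0<\delta\le1$. Calls to Algorithm 1, together with Sinkhorn sweeps, produce a dual point with*

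1. *$\operatorname{err}_\infty\le\delta$, using $\widetilde O(\sqrt{(1+\gamma)/\delta})$ reductions;*
2. *$\operatorname{err}\le\delta$, using $\widetilde O(1+\sqrt D/\delta)$ reductions, given a start and a bound $D$ on its gap;*
3. *$\operatorname{gap}\le\delta$, using $\widetilde O(\sqrt{(1+\gamma)/(1-\sigma)})$ reductions from any start, given $\sigma$.*

The first two bounds are the square roots of the two classical Sinkhorn bounds. The first also improves the $R+(R/\delta)^{2/3}$ bound of Section 3, where $R$ is of order $\rho$, and it holds in the stronger entrywise norm. The third depends on $\delta$ only polylogarithmically and needs no warm start. In each case the output is a single scaling $P(z)$, with no averaging of plans.

### 5.2 A Lower Bound for Symmetric Methods

Consider methods that know $n,\gamma,r,c$ and access $C$ only through reductions, at any temperatures. Two rows are *twins* if they have the same marginal and have received equal values in all row reductions so far. Define twin columns in the same way.

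A method is *symmetric* if each vector it submits, and its output $z$, is equal on the current twins. Line searches and all other global scalar computations are allowed. Sinkhorn, MDOT-PNCG and Algorithm 3 are symmetric when started at $0$ or at the logarithms of the marginals.

**Proposition 9.** *For every $n\ge8$ divisible by four, there is an instance with $a_{\min}=1/(2n)$ and the following property for $\delta=1/(25n)$. Sinkhorn reaches $\operatorname{err}\le\delta$ from every start in $O(n^2\log n)$ sweeps. Every symmetric method needs at least $n/2-1$ reductions to output $z$ with $\operatorname{err}(z)\le2\delta$.*

Thus no symmetric method satisfies Theorem 7 for $E=\operatorname{err}$ with a smaller power of $N$. We make no such claim for methods that break symmetry.

## 6 CONCLUSION

On every instance with positive marginals, annealing and momentum reduce Sinkhorn's worst-start iteration count to its square root, up to logarithmic factors and a doubled tolerance. Momentum handles the conditioning of a proximal step, and annealing keeps its solution within a sup-norm distance that momentum can cover. It remains open whether nonlinear conjugate gradients can replace Algorithm 2 with the same guarantee, and how far the logarithmic factors can be reduced.

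## Appendix

- Sections A.1 and A.2 compare Sinkhorn iteration with the proximal step.
- Sections A.3 to A.6 analyze the annealing method.
- Sections A.7 to A.9 prove the main theorem, the explicit rates and the lower bound.

## A Proofs

Write $\varphi(t)=e^t-1-t$. For $s\ge0$ we use
$$\varphi(s)\ge\frac{s^2}2,\qquad \frac{s^2}{2+s}\le\varphi(-s)\le\frac{s^2}2,\qquad 1-e^{-s}\ge\frac s{1+s}. \tag{1}$$
The lower bound on $\varphi(-s)$ is a rearrangement of $e^{-s}\ge(2-s)/(2+s)$.

### A.1 Proof of Lemma 1

**1st statement.** A half-step minimizes $g$ over one block, so it does not increase the gap. It changes $P$, in entrywise $L_1$ norm, by exactly the marginal error of that block. That error becomes zero, and the error of the other block grows by at most the same amount.

**2nd statement.** After any half-step the total mass is one. The next half-step therefore multiplies each entry by a factor $a_\nu/b_\nu\ge a_{\min}$. So after two consecutive half-steps, the block to be updated next satisfies $b_\nu\ge a_{\min}a_\nu$. Its increments obey $s_\nu\le\log(1/a_{\min})\le\Lambda-2$.

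On that block, $|b_\nu-a_\nu|=a_\nu|e^{-s_\nu}-1|$, and the decrease of $g$ equals $\sum_\nu a_\nu\varphi(-s_\nu)$. For every real $s\le\Lambda-2$, (1) gives $|s|\le\Lambda|e^{-s}-1|$ and $s^2\le\Lambda\varphi(-s)$. Summing with weights $a_\nu$ proves both claims.

**3rd statement.** A row half-step sets $y_i=\log a_i-\log\sum_je^{y_j-\gamma C_{ij}}$. This block has oscillation at most $\log(1/a_{\min})+\gamma\le\rho$. The same holds for columns and for both blocks of $z^*$. Hence each block of $y-z^*$ has oscillation at most $2\rho$.

Each block of $\nabla g(y)$ sums to zero, so convexity gives
$$\operatorname{gap}(y)\le\langle\nabla g(y),y-z^*\rangle\le\rho\operatorname{err}(y).$$
One marginal is exact and the other is a probability vector, so $\operatorname{err}(y)\le2$.

By Pinsker's inequality, the next half-step lowers the gap by at least $\operatorname{err}^2/2\ge\operatorname{gap}^2/(2\rho^2)$. Thus $1/\operatorname{gap}$ grows by at least $1/(2\rho^2)$ per half-step, and $t$ half-steps bring the gap to at most $2\rho^2/t$. After $t$ more half-steps, monotonicity of $\operatorname{err}$ gives $t\operatorname{err}^2/2\le2\rho^2/t$. ∎

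### A.2 Proof of Proposition 2

**1st statement.** Let $A(x)=\nabla g(x)/a$ and $x=J_T(z)$, so that $x+TA(x)=z$. With $d=x-y$,
$$d+T\big(A(x)-A(y)\big)=h,\qquad h:=z-y-TA(y). \tag{2}$$
For $p<\infty$, let $\psi(t)=\operatorname{sign}(t)|t|^{p-1}$ with $\psi(0)=0$. Then
$$\langle\psi(d),A(x)-A(y)\rangle_a=\sum_{ij}P_{ij}(y)\big(e^{d_i+d_j}-1\big)\big(\psi(d_i)+\psi(d_j)\big).$$
Each term is nonnegative because $\psi$ is odd and nondecreasing. Pairing (2) with $\psi(d)$ and applying Hölder's inequality gives $\|d\|_{p,a}\le\|h\|_{p,a}$. Therefore
$$T\operatorname{err}_p(x)=\|z-x\|_{p,a}\le\|z-y\|_{p,a}+\|d\|_{p,a}\le2\|z-y\|_{p,a}+T\operatorname{err}_p(y).$$
The case $p=\infty$ follows by letting $p\to\infty$.

**2nd statement.** Compare the proximal objective at $J_T(z)$ and at $y$.

**3rd statement.** The vector $S^kz-Sz$ is a sum of $k-1$ row increments and $k-1$ column increments. Lemma 1, with the triangle inequality and with Cauchy–Schwarz in each block, gives
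$$\|S^kz-Sz\|_{1,a}\le2k\Lambda\operatorname{err}(z),\qquad\|S^kz-Sz\|_{2,a}^2\le k\Lambda\operatorname{gap}(z).$$
Apply the first two statements with center $Sz$ and $y=S^kz$. ∎

### A.3 Proof of Lemma 4

Write $x=x^\tau$ and $b=b(Q(x))$. The optimality condition is
$$b=a(1-\lambda x). \tag{3}$$
Since $b>0$, we have $x<1/\lambda$. Since $P(z)\le1$, it follows that $b_\nu\le ne^{x_\nu+1/\lambda}$.

Suppose $x_\nu<-2/\lambda$. Then $b_\nu\le ne^{-1/\lambda}\le ne^{-\Lambda}\le a_\nu$, whereas (3) gives $b_\nu>3a_\nu$. This is a contradiction. So $x\ge-2/\lambda$, and (3) gives $b\le3a$. ∎

### A.4 Proof of Lemma 5

Let $\zeta(\tau)=\tau x^\tau$ and $Q=Q(x^\tau)$. Then
$$Q_{ij}=\exp\frac{\log P_{ij}(z)+\zeta_i+\zeta_j}{\tau},\qquad b(Q)=a(1-\zeta/T).$$
The Hessian of $f_\tau$ is positive definite, so $\zeta$ is smooth by the implicit function theorem. Differentiating in $\tau$ gives
$$\tau\dot Q_{ij}=Q_{ij}(\dot\zeta_i+\dot\zeta_j-\log Q_{ij}),\qquad b(\dot Q)=-a\dot\zeta/T.$$
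Hence, for every $\psi\in\mathbb R^{2n}$,
$$\sum_{ij}Q_{ij}(\dot\zeta_i+\dot\zeta_j)(\psi_i+\psi_j)+\lambda\langle\dot\zeta,\psi\rangle_a=\sum_{ij}Q_{ij}\log Q_{ij}\,(\psi_i+\psi_j). \tag{4}$$

**Step 1: a Green function.** Fix an index $\nu$. Let $\Gamma$ be the unique solution of the positive definite system
$$\sum_{ij}Q_{ij}(\Gamma_i-\Gamma_j)(\chi_i-\chi_j)+\lambda\langle\Gamma,\chi\rangle_a=\chi_\nu\qquad\text{for all }\chi\in\mathbb R^{2n}. \tag{5}$$
Let $\chi$ be the indicator of an index where $\Gamma$ is smallest. The first sum in (5) is then nonpositive, so $\Gamma\ge0$. Taking $\chi=\mathbf 1$ gives $\lambda\langle\Gamma,\mathbf 1\rangle_a=1$. Thus $H=\mathbf 1+\lambda\Gamma$ satisfies
$$1\le H\le1+1/a_{\min}\le e^\Lambda,\qquad\langle H,\mathbf 1\rangle_a=3 .$$

Let $\epsilon$ equal $+1$ on rows and $-1$ on columns. Use $\psi=\epsilon\Gamma$ in (4) and $\chi=\epsilon\dot\zeta$ in (5). The two left sides coincide, so
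$$|\dot\zeta_\nu|\le\frac1\lambda\sum_{ij}Q_{ij}\,|\log Q_{ij}|\,|H_i-H_j|. \tag{6}$$

**Step 2: an entropy bound.** Use $\chi=\log H\ge0$ in (5), drop the nonnegative second term, and multiply by $\lambda$:
$$\sum_{ij}Q_{ij}(H_i-H_j)(\log H_i-\log H_j)\le\lambda\Lambda .$$
The logarithmic mean is at most the arithmetic mean. Therefore
$$\sum_{ij}Q_{ij}\frac{(H_i-H_j)^2}{H_i+H_j}\le\frac{\lambda\Lambda}2. \tag{7}$$

**Step 3: the logarithmic weights.** By Lemma 4, all entries of $Q$ lie in $(0,3]$. For such $q$,
$$q\log^2q\le\Lambda^2(q+e^{-\Lambda}).$$
Indeed, $|\log q|\le\Lambda$ on $[e^{-\Lambda},3]$, and $q\log^2q$ is increasing on $(0,e^{-\Lambda}]$ because $\Lambda\ge2$.

The sum of $Q_{ij}\log^2Q_{ij}$ over the row or column with index $\mu$ is thus at most $\Lambda^2(3a_\mu+ne^{-\Lambda})\le4\Lambda^2a_\mu$. It follows that
$$\sum_{ij}Q_{ij}\log^2Q_{ij}\,(H_i+H_j)\le4\Lambda^2\langle H,\mathbf 1\rangle_a=12\Lambda^2. \tag{8}$$

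**Step 4: integration.** Apply Cauchy–Schwarz to (6), using (7) and (8). As $\nu$ was arbitrary,
$$\|\dot\zeta(\tau)\|_\infty\le\frac1\lambda\sqrt{\frac{\lambda\Lambda}2\cdot12\Lambda^2}=\sqrt{6\Lambda^3T/\tau}.$$
Integrating from $\tau$ to $2\tau$ gives
$$\|\zeta(2\tau)-\zeta(\tau)\|_\infty\le2\sqrt6(\sqrt2-1)\,\Lambda^{3/2}\sqrt{T\tau}.$$
The constant is below $2.1$. Dividing by $\tau$ proves the lemma. ∎

### A.5 Proof of Lemma 6

Write $f=f_\tau$, $x^*=x^\tau$, $b(x)=b(Q(x))$ and $\|\cdot\|=\|\cdot\|_{2,a}$. By Lemma 4, $x^*\in B$. The box $B$ lies in the convex set
$$Y=\{y:\ \|y-x^*\|_\infty\le2R,\ y\le1/\lambda\}.$$

**Step 1: capping.** We claim that $\operatorname{Cap}$ maps $Y$ into $Y\cap\{b\le3a\}$ and does not increase $f$ there. Let $y\in Y$. If row $i$ is lowered, its new value $y_i'$ satisfies
$$e^{y_i'}\sum_jP_{ij}(z)^{1/\tau}e^{y_j}=3a_i .$$
This has two consequences.

- Since $y_j\le x_j^*+2R$ and $b_i(x^*)\le3a_i$, we get $y_i'\ge x_i^*-2R$. So the point stays in $Y$.
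- Since $y_j\le1/\lambda$ and $P(z)\le1$, we get $y_i'\ge-1/\lambda-\log(n/a_{\min})\ge-2/\lambda$.

When coordinate $i$ takes a value $t\in[y_i',y_i]$, we therefore have
$$\partial_if=b_i-a_i+\lambda a_it\ge3a_i-a_i-2a_i=0 .$$
With the columns fixed, $f$ is separable in the rows, so the row update does not increase $f$. The same argument applies to the column update, which can only lower the row marginals. This proves the claim.

The initial point $x^\circ-R\mathbf 1$ is at most $x^*$. It therefore lies in $B$ and has marginals at most $3a$. By induction, $w\in B$, $y\in Y$ and $b(y)\le3a$ at the start of every repetition.

**Step 2: smoothness along a step.** Consider one repetition that starts from $(y,w)$. Let $w^+$ be the new value of $w$, and put
$$m=(1-\theta)w+\theta x,\qquad\tilde y=(1-\theta)y+\theta w^+ .$$
The definition of $x$ gives $x=(1-\theta)y+\theta m$, so $\tilde y-x=\theta(w^+-m)$.

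The sup-norm diameter of $Y$ is at most $4R$. Hence $x$ and $\tilde y$ are both within $4R\theta=\frac12$ of $y$, and $b\le3e\,a$ on the segment between them. On that segment,
$$d^\top\nabla^2f\,d=\sum_{ij}Q_{ij}(d_i+d_j)^2+\lambda\|d\|^2\le(6e+\lambda)\|d\|^2\le17\|d\|^2 .$$
Also $17\theta^2=17/(64R^2)\le\lambda$.

Let $\ell(v)=f(x)+\langle\nabla f(x),v-x\rangle$. Taylor's theorem and convexity give
$$f(\tilde y)\le\ell(\tilde y)+\frac\lambda2\|w^+-m\|^2\le(1-\theta)f(y)+\theta\ell(w^+)+\frac\lambda2\|w^+-m\|^2. \tag{9}$$

**Step 3: contraction.** The point $w^+$ minimizes $\theta\ell(v)+\frac\lambda2\|v-m\|^2$ over $B$. Since $x^*\in B$,
$$\theta\ell(w^+)+\frac\lambda2\|w^+-m\|^2\le\theta\ell(x^*)+\frac\lambda2\|x^*-m\|^2-\frac\lambda2\|x^*-w^+\|^2 .$$
Convexity of the squared norm and $\lambda$-strong convexity of $f$ give
$$\|x^*-m\|^2\le(1-\theta)\|x^*-w\|^2+\theta\|x^*-x\|^2,\qquad\ell(x^*)+\frac\lambda2\|x^*-x\|^2\le f(x^*).$$
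Insert these three inequalities into (9), and use $f(\operatorname{Cap}\tilde y)\le f(\tilde y)$. The potential
$$\Phi=f(y)-f(x^*)+\frac\lambda2\|w-x^*\|^2$$
then shrinks by a factor of at most $1-\theta$ in each repetition.

**Step 4: conclusion.** Initially $d=y-x^*$ has entries in $[-2R,0]$. By (1) and Lemma 4,
$$\Phi=\sum_{ij}Q_{ij}(x^*)\varphi(d_i+d_j)+\lambda\|d\|^2\le(3+\lambda)\|d\|^2\le32R^2 .$$
After $k$ repetitions, strong convexity gives
$$\frac\lambda2a_{\min}\|y-x^*\|_\infty^2\le32R^2e^{-\theta k}.$$
The number of repetitions in Algorithm 2 makes $\|y-x^*\|_\infty\le\eta$. ∎

### A.6 Proof of Theorem 3

We check by induction that Lemma 6 applies at every stage.

At the first stage, $1/\lambda<2\Lambda$. Lemma 4 then gives $\|x^\tau\|_\infty\le2/\lambda\le2\sqrt{2\Lambda}\,\lambda^{-1/2}\le R$.

At a later stage, the starting point is within $2\eta\le1$ of $2x^{2\tau}$. By Lemma 5, its distance from $x^\tau$ is at most $1+2.1\Lambda^{3/2}\lambda^{-1/2}\le R$.

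The last stage has $\tau=1$, so $\|z'-J_T(z)\|_\infty\le\eta$.

Since $\Lambda\le T$ and $1/\lambda\le T$, stage $\tau$ uses $O\big(\Lambda^{3/2}\sqrt{T/\tau}\,\log(T/(a_{\min}\eta))\big)$ reductions. The sum over powers of two is geometric, which gives the stated count.

Finally, Lemma 4 gives $b(P(J_T(z)))\le3a$. Moving from $J_T(z)$ to $z'$ thus changes each ratio $b_\nu/a_\nu$ by at most $3(e^{2\eta}-1)\le10.5\eta$. As $\|\mathbf 1\|_{p,a}\le2$, each $\operatorname{err}_p$ changes by at most $21\eta$. Along the same segment $\|\nabla g\|_1\le6e+2<21$, which gives the bound for $g$. ∎

### A.7 Proof of Theorem 7

By L2 of Algorithm 3, $E(z)$ never increases, so $E(z)\le E_0$ throughout. Let $k$ be the first power of two with $k\ge N$, so that $k<2N$. The definition of $N$ and Lemma 1(1) give $E(S^kz)\le\delta$ for every iterate $z$.

Since $P(Sz)\le1$, Theorem 3 applies. With Proposition 2(3) and $T=16\Lambda k$, it yields
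$$E(z')\le\delta+\tfrac14E(z)+0.21\,\delta .$$
The retained point satisfies the same bound. After $\lceil\log_4(4E_0/\delta)\rceil$ repetitions at this value of $k$,
$$E(z)\le\tfrac43\cdot1.21\,\delta+\tfrac14\delta<2\delta .$$

By Theorem 3, a repetition with parameter $k'\le k$ costs $O\big(\Lambda^2\sqrt{k'}\log(N/(a_{\min}\delta))\big)$ reductions. Here we used $\log\Lambda=O(\log(1/a_{\min}))$. Summing over the repetitions and over the powers of two up to $k$ gives the bound. The algorithm stores a constant number of vectors, and all its other operations are entrywise or are sums of entries. ∎

### A.8 Proof of Corollary 8

**1st statement.** Normalize $z^*$ so that $\sum_je^{z_j^*}=1$. The row equations give $\log a_i\le z_i^*\le\log a_i+\gamma$. The column equations and the normalization then give $\log a_j-\gamma\le z_j^*\le0$. So $\|z^*\|_\infty\le\rho$.

Call AnnealedProx$(0,4\rho/\delta,\delta/50)$. Proposition 2(1) with $y=z^*$, together with Theorem 3, gives $\operatorname{err}_\infty\le\delta/2+21\delta/50<\delta$.

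**2nd statement.** Let $T=\Lambda+16D/\delta^2$ and $x=J_T(Sz)$. Comparing the proximal objective at $x$ and at $Sz$ gives $\|x-Sz\|_{2,a}^2\le2TD$. Hence
$$\operatorname{err}(x)\le\sqrt2\operatorname{err}_2(x)=\frac{\sqrt2}T\|x-Sz\|_{2,a}\le2\sqrt{D/T}\le\delta/2 .$$
Apply Theorem 3 with $\eta=\delta/50$.

**3rd statement.** Let $\xi=Sz-z^*$, with $z^*$ chosen so that both blocks of $\xi$ have the same $a$-weighted mean $m$. Write $\xi=m\mathbf 1+\bar\xi$. The definition of $\sigma$ gives
$$\sum_{ij}P^*_{ij}(\xi_i+\xi_j)^2\ge4m^2+(1-\sigma)\|\bar\xi\|_{2,a}^2\ge(1-\sigma)\|\xi\|_{2,a}^2 .$$

Both $P(Sz)$ and $P^*$ have mass one, so $\max_{ij}(\xi_i+\xi_j)\ge0$. By Lemma 1(3), $\xi_i+\xi_j\ge-4\rho$ for all $i,j$. Then (1) gives
$$\operatorname{gap}(Sz)=\sum_{ij}P^*_{ij}\varphi(\xi_i+\xi_j)\ge\frac{1-\sigma}{2+4\rho}\|\xi\|_{2,a}^2 .$$

Take $T=(2+4\rho)/(1-\sigma)$. By Proposition 2(2) and Theorem 3, AnnealedProx$(Sz,T,\delta/100)$ returns a point with gap at most $\frac12\operatorname{gap}(Sz)+0.21\delta$. The gap after the first sweep is at most $2\rho$, so $\lceil\log_2(4\rho/\delta)\rceil$ such calls suffice. ∎

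### A.9 Proof of Proposition 9

**The instance.** Index rows and columns by $\mathbb Z_n$. Let $C_{ij}=0$ if $j\in\{i,i+1\}$, and $C_{ij}=1$ otherwise. The zero-cost entries form a cycle on $2n$ vertices.

Let $\gamma=16n\log n$. All marginal entries equal $1/n$, except that $r_0=3/(2n)$ and $r_{n/2}=1/(2n)$. Call these two rows *marked*. The Sinkhorn bound follows from Lemma 1(3).

There is a zero-cost plan $P'$ with marginals $a$. Set $P'_{i,i+1}=1/(2n)$ for $0\le i<n/2$ and $P'_{i,i+1}=0$ otherwise, and set $P'_{jj}=1/n-P'_{j-1,j}$.

**Step 1: a scaling with small error has small cost.** Let $P=P(z)$ have error $\omega=\operatorname{err}(z)\le1$ and total mass $m$. Then $m\le1+\omega\le2$.

Scale down the rows and then the columns of $P'$ just enough to make its marginals at most $b(P)$. This removes mass at most $\omega$. Add a nonnegative matrix of rank at most one to obtain $W$ with $b(W)=b(P)$. The added mass is at most $2\omega$, so $\langle C,W\rangle\le2\omega$.

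Since $W$ and $P$ have the same marginals, $D_{\rm KL}(W|P)\ge0$ rearranges to
$$\gamma\langle C,P\rangle\le\gamma\langle C,W\rangle+\sum W\log W-\sum P\log P .$$
We have $\sum W\log W\le m\log m$ and $\sum P\log P\ge m\log(m/n^2)$. Therefore
$$\langle C,P\rangle\le2\omega+\frac{4\log n}{\gamma}=2\omega+\frac1{4n}. \tag{10}$$

**Step 2: twins persist.** We claim that after $t$ reductions, all rows at cycle distance greater than $t$ from both marked rows are twins, and likewise for columns. This holds at $t=0$. A row reduction with inputs $v$ and $\gamma'$ returns, at row $i$,
$$\log\Big(e^{-\gamma'}\sum_je^{v_j}+(1-e^{-\gamma'})(e^{v_i}+e^{v_{i+1}})\Big).$$
If row $i$ is at distance greater than $t+1$, both neighboring columns are at distance greater than $t$. The vector $v$ is constant on such columns, so all such rows receive the same value. Column reductions are treated in the same way, and the claim follows by induction.

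**Step 3: a cut.** Suppose the method outputs $z$ after at most $n/2-2$ reductions. Let $U=\{-n/4+1,\dots,n/4\}$, and consider the rows and columns with indices in $U$. Exactly two zero-cost entries cross this cut:

- $(n/4,\,n/4+1)$, whose row is inside;
- $(-n/4,\,-n/4+1)$, whose column is inside.

All four endpoints are at distance at least $n/2-1$ from the marked rows. By Step 2, $P=P(z)$ takes equal values on these two entries. Hence the row mass of $P$ on $U$ and its column mass on $U$ differ by at most $\langle C,P\rangle$.

For the target marginals this difference is $1/(2n)$. If $\omega=\operatorname{err}(z)\le1$, then (10) gives
$$\frac1{2n}\le\omega+\langle C,P\rangle\le3\omega+\frac1{4n}.$$
So in all cases $\operatorname{err}(z)\ge1/(12n)>2\delta$. ∎
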